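# A short proof of the coverage condition for completeness of logic programs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Drabent showed that a definite clause program which covers a specification is complete for every query with a finite SLD-tree. He extended this to pruned trees that are compatible with a covered split of the specification. The extension assumes that the tree is finite, or the program is recurrent, or the program is acceptable and runs under the Prolog selection rule. We give short, self-contained proofs of both theorems, for finite and infinite programs. The proofs inspect a single resolution step. They use no lifting of derivations, no termination theorems and no multiset ordering. They also show that the restriction to the Prolog selection rule is unnecessary.

## 1. Introduction

This paper simplifies the justification of a method for proving that a logic program computes everything its specification requires. The method is due to Drabent [2016]. It asks that each specified atom be *covered*, that is, obtainable by one program clause from specified atoms.

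The main theorem of that paper (Th. 5.6) says that coverage implies completeness for all queries with finite SLD-trees. It is obtained there from a lemma on pruned trees (Lemma B.1), which also yields the theorem on pruning (Th. 6.5). We prove all three statements in full.

The published proof is the simplest earlier one known to us. It builds a ground derivation together with a branch of the tree that lifts it. Where necessary, it shows that the derivation is finite by the termination theorems for recurrent and acceptable programs. It then compares the two answers by the lifting theorem.

No derivation has to be built. Without pruning, completeness passes from the children of a node to the node itself by modus ponens, so computed answers need not be considered at all. With pruning, it suffices to look at one extremal node, and a sum of natural numbers replaces the termination theorems. Both arguments rest on one lemma, which follows from the definition of a most general unifier (mgu).

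*Preliminaries.* Programs are sets of definite clauses, possibly infinite. The alphabet is arbitrary, with a nonempty Herbrand universe. We follow the definitions of [Apt 1997]. In particular, a unifier $\theta$ is an mgu if each unifier $\sigma$ of the same atoms equals $\theta\tau$ for some $\tau$. We write $ground(\cdot)$ for the set of ground instances, and $\mathcal M_P$ for the least Herbrand model of $P$.

A **specification** $S$ is a set of ground atoms. A query is a finite sequence of atoms. For a ground query $U$, $S\models U$ means that all its atoms are in $S$. A ground atom $A$ is **covered** by $P$ w.r.t. $S$ if there is a clause $(A\gets\vec B)\in ground(P)$ with $S\models\vec B$. We call this clause a *covering instance*. A specification $S$ is covered by $P$ if all its atoms are covered by $P$ w.r.t. $S$.

Numbers of statements from [Drabent 2016] refer to its arXiv version.

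*Organization of the paper.* Section 2 contains the lemma on a resolution step. Sections 3 and 4 prove the two theorems. Section 5 credits earlier work, and Section 6 compares the proofs.

## 2. A resolution step

We first fix notation for SLD-trees, pruned or not, and then prove the only property of resolution that we need.

Consider a tree for a query $Q$. We write each node as its *resultant* $E\gets U$. Here $U$ is the query of the node, and $E$ is $Q$ instantiated by the mgu's on the path to the node. So the root is $Q\gets Q$. The **answers** of the tree are the left-hand sides of the nodes with an empty query.

In a node $E\gets\vec L,A,\vec R$ with a nonempty query, an atom $A$ and a program are selected. In an SLD-tree for $P$, the selected program is always $P$. The node has one child for each clause of the selected program whose head, after renaming apart, unifies with $A$. The child is
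$$(E\gets\vec L,\vec B,\vec R)\,\theta ,$$
where $H\gets\vec B$ is a variant of the clause and $\theta$ is an mgu of $A$ and $H$. By the usual standardization apart, the variant shares no variable with $Q$, or with the clauses and mgu's used earlier on the path. Hence it shares none with the node.

**Lemma 2.1.** *Let $G\gets\vec L,A,\vec R$ be a ground instance of a node $N$, with $A$ at the selected position. Let $A\gets\vec B$ be a ground instance of a clause of the program selected in $N$. Then $G\gets\vec L,\vec B,\vec R$ is an instance of a child of $N$.*

*Proof.* Write $N$ as $G'\gets\vec L',A',\vec R'$. Let $H'\gets\vec B'$ be any variant of the clause sharing no variable with $N$. Then a single substitution $\sigma$ maps $N$ and this variant to the two given instances. As $A'\sigma=A=H'\sigma$, the clause yields a child of $N$.

The variant was arbitrary, so we may take the one used for this child. The child is then $(G'\gets\vec L',\vec B',\vec R')\theta$, for an mgu $\theta$ of $A'$ and $H'$. We have $\sigma=\theta\tau$ for some $\tau$, and $\tau$ maps the child to $G\gets\vec L,\vec B,\vec R$. ∎

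## 3. Semi-completeness

This section proves the main theorem.

**Definition 3.1.** A program $P$ is **complete for a query** $Q$ w.r.t. $S$ if $S\models U$ implies $P\models U$ for every ground instance $U$ of $Q$. It is **semi-complete** w.r.t. $S$ if it is complete for every query that has a finite SLD-tree.

**Theorem 3.2 (Semi-completeness).** *Let $S$ be covered by $P$. Then $P$ is complete w.r.t. $S$ for every query that has an SLD-tree without infinite branches. In particular, $P$ is semi-complete w.r.t. $S$.*

*Proof.* We show that $P$ is complete for the query of each node of the tree. As there is no infinite branch, we may assume by induction that this holds for the children of the node.

Let $U$ be a ground instance of the query, with $S\models U$. If $U$ is empty then $P\models U$. Otherwise $U=\vec L,A,\vec R$, with $A$ at the selected position. Take a covering instance $A\gets\vec B$. Then $S\models\vec L,\vec B,\vec R$. By Lemma 2.1 and the induction hypothesis, $P\models\vec L,\vec B,\vec R$. Since $P\models A\gets\vec B$, we get $P\models U$. ∎

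This establishes Th. 5.6 and Prop. B.2 of [Drabent 2016].

## 4. Pruning

For a pruned tree, the required answers must come from the tree itself. We recall the relevant notions, state the theorem, and prove it with the help of a weight function.

### 4.1 The sufficient condition

Let $\Pi_1,\ldots,\Pi_n\subseteq P$ and $S=S_1\cup\dots\cup S_n$, where $n>0$. These programs and specifications form a **split**. They need not be disjoint. A **csSLD-tree** is a tree as in Section 2 in which each selected program is one of $\emptyset,\Pi_1,\ldots,\Pi_n$. We make no assumption on how the selections are made.

**Definition 4.1.** A csSLD-tree is **compatible** with the split if in each node with a nonempty query some $\Pi_i$ is selected, together with an atom $A$ such that $ground(A)\cap S\subseteq S_i$.

A tree for a query $Q$ is **complete** w.r.t. $S$ if each ground instance $G$ of $Q$ with $S\models G$ is an instance of an answer of the tree.

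**Definition 4.2.** A *level mapping* $|\cdot|$ assigns natural numbers to ground atoms.

- $P$ is **recurrent** if, for some level mapping, $|A|>|B_j|$ for each $(A\gets B_1,\ldots,B_m)\in ground(P)$ and each $j$.
- $P$ is **acceptable** if, for some level mapping and some specification $S'\supseteq\mathcal M_P$, the same inequality holds whenever $B_1,\ldots,B_{j-1}\in S'$.

No relation between $S'$ and $S$ is assumed.

**Theorem 4.3 (Completeness of pruned trees).** *Consider a split as above and a csSLD-tree $T$. Assume that*

1. *for each $i$, every atom of $S_i$ is covered by $\Pi_i$ w.r.t. $S$,*
2. *$T$ is compatible with the split, and*
3. *one of the following holds:*
   - (a) *$T$ has no infinite branch,*
   - (b) *$P$ is recurrent,*
   - (c) *$P$ is acceptable,*
   - (d) *for some level mapping defined on $S$, the covering instances in 1 can be chosen so that each body atom has a lower level than the head.*

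*Then $T$ is complete w.r.t. $S$.*

Cases (a)–(c) contain Th. 6.5 and Lemma B.1 of [Drabent 2016], where (c) additionally requires the Prolog selection rule. Case (d) is Prop. 6.11 there.

### 4.2 The proof

Given $w\colon S\to\mathbb N$ and a ground query $U$ with $S\models U$, let $w(U)$ be the sum of $w$ over the atom occurrences in $U$.

**Lemma 4.4.** *Assume condition 1 and one of (b), (c), (d). Then there is a function $w\colon S\to\mathbb N$ such that, for each $i$, each $A\in S_i$ has a covering instance $(A\gets\vec B)\in ground(\Pi_i)$ with $w(\vec B)<w(A)$.*

*Proof.* For each $i$ and $A\in S_i$, fix a covering instance $(A\gets\vec B_{A,i})\in ground(\Pi_i)$. In case (d), take the one provided by the assumption. We claim that the atoms of $\vec B_{A,i}$ have levels below $|A|$. In cases (b) and (d) this is assumed.

In case (c) we prove the claim together with $A\in\mathcal M_P$, for all $A\in S$, by induction on $|A|$. Take any $i$ with $A\in S_i$, and let $\vec B_{A,i}=B_1,\ldots,B_m$. If $B_1,\ldots,B_{j-1}\in\mathcal M_P\subseteq S'$ then $|B_j|<|A|$, so $B_j\in\mathcal M_P$ by the induction hypothesis. Applying this for $j=1,\ldots,m$ gives the claim and $B_1,\ldots,B_m\in\mathcal M_P$. Hence $A\in\mathcal M_P$.

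By the claim, the equation
$$w(A)=1+\sum_{i\,:\,A\in S_i}w(\vec B_{A,i})$$
defines $w$ by recursion on $|A|$. This function has the required property. ∎

*Proof of Theorem 4.3.* Let $G$ be a ground instance of the initial query, with $S\models G$. Call a pair $(N,U)$ a *witness* if $G\gets U$ is a ground instance of the node $N$ and $S\models U$. The root, paired with $G$, is a witness.

In case (a), choose a witness $(N,U)$ such that no child of $N$ occurs in a witness. One exists, as otherwise $T$ has an infinite branch. In the other cases, take $w$ from Lemma 4.4 and choose a witness with the least $w(U)$.

Suppose that $U$ is nonempty, say $U=\vec L,A,\vec R$ with $A$ at the selected position. By compatibility, the program selected in $N$ is some $\Pi_i$ with $A\in S_i$. Take a covering instance $(A\gets\vec B)\in ground(\Pi_i)$, given by condition 1 in case (a) and by Lemma 4.4 otherwise. By Lemma 2.1, some child of $N$ forms a witness with the query $\vec L,\vec B,\vec R$. In case (a) this contradicts the choice of $N$. In the other cases it contradicts the minimality of $w(U)$, as $w(\vec B)<w(A)$.

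So $U$ is empty. Thus the left-hand side of $N$ is an answer of $T$, and $G$ is an instance of it. ∎

**Example 4.5.** Let $P$ consist of the facts $e(t,u)$ for the edges of a finite acyclic directed graph, and the clauses
$$p(X,X).\qquad\qquad p(X,Z)\gets e(X,Y),\,p(Y,Z).$$
(This is the reachability program of [Drabent 2016, Ex. 5.11].) The program is acceptable. Let $S'$ consist of the $e$-facts and all ground $p$-atoms. Put $|e(t,u)|=0$, and let $|p(t,u)|$ be one plus the length of a longest path from $t$ (taken as $0$ if $t$ is not a node).

Let $S$ consist of the $e$-facts and the atoms $p(t,u)$ such that node $u$ is reachable from node $t$. Let $\Pi_1=\{p(X,X)\}$, let $S_1$ be the set of atoms of the form $p(t,t)$ in $S$, and let $\Pi_2=P$, $S_2=S$. Condition 1 holds. Select $\Pi_1$ for atoms of the form $p(t,t)$, and $\Pi_2$ for all other atoms. The resulting trees are compatible with the split. By case (c) they are complete, whichever atoms are selected.

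Termination would not explain this. The program is not recurrent, and when the rightmost atom is always selected, the tree for $p(X,Y)$ has an infinite branch.

## 5. Related work

*The theorems.* The definitions above are those used by Drabent [2015; 2016]. Both theorems are his, apart from the free choice of the selection rule in case (c). Later applications [Drabent 2017; 2018] quote the semi-completeness theorem from that work. Covered atoms come from [Shapiro 1983], recurrent programs from [Bezem 1993], and acceptable programs from [Apt and Pedreschi 1993]. Condition (d), without pruning, goes back to [Deransart and Małuszyński 1993].

Related results have been obtained through program completion. Drabent and Miłkowska [2005] work with its only-if part. De Giacomo [1992] uses partial evaluation to show that finite SLDNF-trees exhaust the correct answers. Drabent [2025] treats semi-completeness of programs with negation, relying on soundness of SLDNF-resolution for Kunen's semantics.

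*The ingredients.* Each device used here has a precedent.

- Lemma 2.1 is a one-step lifting argument in the tradition of Robinson [1965]. It is stated for the resultants of Lloyd and Shepherdson [1991].
- The step of replacing a selected atom by the body of a covering instance is the same as in Drabent's proof.
- Induction over a finite SLD-tree is classical in the study of finite failure [Clark 1978; Apt and van Emden 1982].
- The weight $w$ adapts the idea of counting the nodes of proof trees, from Stärk's [1990] proof of completeness of SLD-resolution. We sum over $i$ because the tree may select different programs for the same atom.
- The induction for case (c) in Lemma 4.4 is of the kind used to show that the immediate consequence operator of an acceptable program has a unique fixed point [Apt and Pedreschi 1993].
- Drabent [2015] notes that covering instances decrease the level when $P$ is acceptable w.r.t. some $S'\supseteq S$. Lemma 4.4 shows that this inclusion is automatic.

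Our contribution is to arrange these devices so that the general theorems used previously are not needed.

## 6. Remarks

*What has been removed.* The table lists the tools used in [Drabent 2016, Appendix B] and what takes their place.

| Published proof | This paper |
|---|---|
| A ground derivation and a branch lifting it, with four properties maintained | One node and one child |
| The lifting theorem for derivations [Doets 1994, Th. 5.37] | Lemma 2.1, from the definition of an mgu |
| Computed answers and soundness of SLD-resolution, to conclude semi-completeness | Modus ponens |
| Termination of recurrent and of acceptable programs [Apt 1997, Cor. 6.10, 6.25] | Lemma 4.4 |
| A second pass through the proof, with the multiset ordering, for case (d) | Lemma 4.4 |

The first three rows concern the semi-completeness theorem, and the last two concern only the results on pruning. Everything in the right column is proved above.

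*Why termination theorems are not needed.* They bound all derivations under the given selection rule, including those through atoms outside $S$. This is what brings in the Prolog selection rule for acceptable programs. For completeness, only the covering instances matter. Their bodies lie in $S\subseteq\mathcal M_P$, so all the body atoms have lower levels than the head, and the order of selection is irrelevant.

*What has to remain.* Theorem 3.2 fails if unifiers need not be most general. The program $\{\,p(X)\gets q(X).\ \ q(a)\gets q(a).\,\}$ covers $\{p(a),q(a)\}$. Resolving $p(Y)$ with the unifier $\{X/b,Y/b\}$, for another constant $b$, gives a finite tree. Yet $p(a)$ is not a consequence of the program.

## 7. Conclusions

Coverage implies semi-completeness of definite programs by one lemma on a resolution step and an induction over the tree. The same lemma gives completeness of pruned trees compatible with a covered split, when the tree has no infinite branch or the covering instances decrease a level mapping. Recurrent and acceptable programs both fall under the latter case, under any selection rule.
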